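\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Nonnegative shot noise, weak convergence and a short coupling proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poissonian shot noise with exponential decay is a standard model of synaptic input. Tamborrino and Lansky showed that, for nonnegative jumps, it converges weakly to a L\'evy-driven Ornstein-Uhlenbeck (OU) process. They assume that the initial values converge and that the jump measures converge to the L\'evy measure of a driftless subordinator, when tested against bounded continuous functions that vanish and are differentiable at zero. Here, we give a short, self-contained proof under the same assumptions. All processes are built from one Poisson point process and compared through the minimum of their jumps. Dominated convergence and one value of a Laplace transform then give locally uniform convergence in probability. The proof needs no tightness criterion, no separation of small and large jumps, and no limit theorem for L\'evy processes.
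\end{abstract}

\section{Introduction}
Shot noise describes a quantity that receives impulses at random times and relaxes between them. It goes back to the study of current fluctuations in vacuum tubes \cite{Schottky}, and it has been used in neuroscience since Stein's model of the membrane voltage \cite{Stein}. When the impulses are very frequent, one would like to replace it by a limit process that no longer depends on their rate.

Let $\tau_1<\tau_2<\dots$ be the arrival times of a Poisson process $N$ with rate $\lambda>0$. Let $J^{[1]},J^{[2]},\dots$ be independent nonnegative amplitudes with law $F_J$, independent of $N$. The shot noise with decay rate $\alpha>0$ and initial value $x_0\geq0$ is
\begin{equation}\label{shot}
X(t)=x_0e^{-\alpha t}+\sum_{k=1}^{N(t)}J^{[k]}e^{-\alpha(t-\tau_k)},\qquad t\geq0.
\end{equation}
Tamborrino and Lansky \cite[Theorem 1]{TL} proved that a sequence of such processes converges weakly to a L\'evy-driven Ornstein-Uhlenbeck (OU) process if the initial values converge and the measures $\lambda F_J$ converge in the sense of \eqref{weak} below. They obtain the convergence of the driving processes from the theory of characteristic triplets \cite{JS}, and then appeal to the continuity of the solution map.

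The main work thus lies in the functional limit theorem for L\'evy processes, which is due to Skorokhod \cite{Skorokhod} and has several standard proofs. One identifies the finite-dimensional limits and establishes tightness \cite[Chapters VI and VII]{JS}. Another, the point process method, discards the jumps below a threshold, proves that summing the others is almost surely continuous, and removes the threshold in a second limit \cite{Resnick}. A third couples the large-jump and small-jump parts separately, and yields locally uniform convergence in probability \cite[Theorem 15.17]{Kallenberg}.

Closest to our approach are the works based on the inverse tail series of Ferguson and Klass \cite{FK}. Termwise convergence of such series underlies the treatment of stable limits by LePage, Woodroofe and Zinn \cite{LWZ} and the approximation of the gamma process by Zarepour and Al Labadi \cite{ZA}. The same representation defines the transportation distance of Kosenkova and Kulik. Gairing, H\"ogele and Kosenkova \cite{GHK} use that distance, with It\^o's formula and Gronwall estimates, to compare solutions of L\'evy-driven equations.

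The goal of this paper is to prove the theorem of \cite{TL} directly and in full. We use the Ferguson-Klass coupling and then argue as in the usual proof of Scheff\'e's lemma \cite{Scheffe}. First, we show that in the limit no jump falls short of its target. Then, we note that the sum of the jumps has the correct limiting Laplace transform, which leaves no room for any excess. Both ingredients are classical, and for the driving processes the conclusion is contained in \cite[Theorem 15.17]{Kallenberg}. Our contribution is the short argument that joins them, which we have not seen elsewhere.

\section{Shot noise and Poisson sums}
For a nondecreasing c\`adl\`ag path $L$ with $L(0)=0$, the equation $dX(t)=-\alpha X(t)dt+dL(t)$, $X(0)=x_0$, has the unique c\`adl\`ag solution
\begin{equation}\label{sol}
X(t)=x_0e^{-\alpha t}+\int_{(0,t]}e^{-\alpha(t-s)}dL(s).
\end{equation}
Indeed, Fubini's theorem applied to \eqref{sol} gives $\alpha\int_0^tX(s)ds=x_0+L(t)-X(t)$, and the difference of two solutions satisfies $z'=-\alpha z$, $z(0)=0$. The shot noise \eqref{shot} is the solution driven by the compound Poisson process $L(t)=\sum_{k\leq N(t)}J^{[k]}$.

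Let $\{(t_k,v_k)\}$ be a Poisson point process on $(0,\infty)^2$ with Lebesgue intensity. We call $t_k$ a time and $v_k$ a mark, and we use two textbook facts \cite[Sections 3.2 and 5.2]{Kingman}. First, the points with $v_k<\lambda$ arrive at rate $\lambda$, and their marks are independent, uniform on $(0,\lambda)$ and independent of the times. Second, by Campbell's theorem, for measurable $f\geq0$ and $t>0$ the sum $S=\sum_{t_k\leq t}f(v_k)$ satisfies
\begin{equation}\label{campbell}
\E[e^{-S}]=\exp\Big(-t\int_0^\infty(1-e^{-f(v)})dv\Big),
\end{equation}
and is almost surely finite if $\int_0^\infty(1\wedge f(v))dv<\infty$.

Weak convergence refers to the Skorokhod $J_1$ topology on c\`adl\`ag paths over $[0,\infty)$. The only property of this topology that enters the argument is that it is weaker than locally uniform convergence, as one sees by taking the identity as time change.

\section{L\'evy-driven OU process as limit of the shot noise}
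For $n\in\mathbb{N}$, let $X_n$ be the shot noise with rate $\lambda_n$, nonnegative jump law $F_{J_n}$, decay rate $\alpha$ and initial value $x_{0n}\geq0$. Denote by $L_n$ its driving process and by $\nu_n$ the restriction of $\lambda_nF_{J_n}$ to $(0,\infty)$. As in \cite{TL}, we assume that there is a L\'evy measure $\nu$ on $(0,\infty)$ such that
\begin{equation}\label{weak}
\int h(x)\nu_n(dx)\to\int h(x)\nu(dx),\qquad n\to\infty,
\end{equation}
for every bounded continuous $h$ on $[0,\infty)$ that is differentiable at $0$ and has $h(0)=0$. The limits in \eqref{weak} are understood to be finite, so $h(x)=1\wedge x$ gives
\begin{equation}\label{int}
\int(1\wedge x)\nu(dx)<\infty.
\end{equation}
The L\'evy process with characteristic triplet $(0,0,\nu)$, written without compensation as in \cite{TL}, is the subordinator $L_\infty$ with
\begin{equation}\label{laplace}
\E[e^{-sL_\infty(t)}]=\exp\Big(-t\int(1-e^{-sx})\nu(dx)\Big),\qquad s,t\geq0.
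\end{equation}

\begin{theorem}\label{main}
Assume \eqref{weak} and $x_{0n}\to y_0$. Let $L_\infty$ have triplet $(0,0,\nu)$, and let $Y$ be the nonnegative L\'evy-driven OU process solving
\begin{equation}\label{OU}
dY(t)=-\alpha Y(t)dt+dL_\infty(t),\qquad Y(0)=y_0.
\end{equation}
Then the pairs $(L_n,X_n)$ and $(L_\infty,Y)$ can be realised on one probability space so that, for every $T>0$,
\begin{equation}\label{unif}
\sup_{t\leq T}\big(|L_n(t)-L_\infty(t)|+|X_n(t)-Y(t)|\big)\to0\quad\text{in probability}.
\end{equation}
In particular, $(L_n,X_n)$ converges weakly to $(L_\infty,Y)$.
\end{theorem}
\begin{proof}
See Section \ref{proofmain}.
\end{proof}

Theorem 1 of \cite{TL} is the weak convergence of $L_n$ and $X_n$. It is stated there with the further assumptions that $\lambda_n\to\infty$ and that $\nu$ has infinite mass, neither of which is needed. The construction also shows that the limit is not Gaussian, which is Theorem 2 of \cite{TL}.

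\begin{corollary}\label{nongauss}
In the setting of Theorem \ref{main}, if $\nu\neq0$, then $Y(t)$ is not Gaussian for any $t>0$.
\end{corollary}
\begin{proof}
See Section \ref{proofcor}.
\end{proof}

\begin{remark}\label{rem}
Besides \eqref{int}, the proof uses only two consequences of \eqref{weak}:
\begin{align}
&\liminf_{n\to\infty}\nu_n((x,\infty))\geq\nu((x,\infty))\quad\text{for all }x>0,\label{tails}\\
&\lim_{n\to\infty}\int(1-e^{-x})\nu_n(dx)=\int(1-e^{-x})\nu(dx).\label{one}
\end{align}
If the densities of $\nu_n$ converge pointwise to that of $\nu$, then \eqref{tails} is Fatou's lemma, and only the single limit \eqref{one} has to be computed. That limit cannot be dispensed with. For constant jumps $J_n=1/\lambda_n$ with $\lambda_n\to\infty$, condition \eqref{tails} holds with $\nu=0$, while $L_n(t)\to t$ in probability.
\end{remark}

\section{Discussion}
The difficulty in Theorem \ref{main} is that a growing number of small jumps could add up to something visible in the limit. The standard proofs control these jumps by an estimate that is uniform in $n$, through tightness or truncation. Here, any such accumulation would open a gap between two ordered random variables whose Laplace transforms at $1$ have the same limit, and this is impossible. Moreover, the coupled processes jump at common times, so a single bound covers both $L_n$ and $X_n$, and the continuity of the solution map in the Skorokhod topology is never needed.

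The inverse tail coupling could also be analysed through a transportation distance, as in \cite{GHK}. One would then have to show that \eqref{weak} makes this distance tend to zero, and that the distance controls the paths. The comparison with the minimum replaces both steps, and needs only the one-sided bound \eqref{tails}.

The argument relies on the jumps being nonnegative and on the limit having no drift. It does not replace the general theory when compensated jumps or a Brownian part are present. In particular, it does not cover the diffusion limit with negative jumps that is also studied in \cite{TL}.

\section{Proofs}
\subsection{Proof of Theorem \ref{main}}\label{proofmain}
\emph{Step 1: the coupling.} Put $\nu_\infty=\nu$ and $x_{0\infty}=y_0$. For $n\in\mathbb{N}\cup\{\infty\}$ and $x,v>0$, define
\[
U_n(x)=\nu_n((x,\infty)),\qquad q_n(v)=\inf\{x>0:U_n(x)\leq v\}.
\]
The tail $U_n$ is nonincreasing, right-continuous and vanishes at infinity. Hence $q_n$ is finite and
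\begin{equation}\label{inverse}
q_n(v)>x\iff v<U_n(x).
\end{equation}
In particular, the image of Lebesgue measure under $q_n$ agrees with $\nu_n$ on $(0,\infty)$. Using the same Poisson points for every $n$, set
\begin{equation}\label{coupling}
L_n(t)=\sum_{t_k\leq t}q_n(v_k),\qquad
X_n(t)=x_{0n}e^{-\alpha t}+\sum_{t_k\leq t}q_n(v_k)e^{-\alpha(t-t_k)}.
\end{equation}
By Campbell's theorem and \eqref{int}, these sums are almost surely finite for all $t$, and
\begin{equation}\label{laplacen}
\E[e^{-sL_n(t)}]=\exp\Big(-t\int(1-e^{-sx})\nu_n(dx)\Big).
\end{equation}
The series converge uniformly on bounded time intervals, so the paths are c\`adl\`ag.

These processes have the required laws. For finite $n$, the marks $v_k\geq\lambda_n$ contribute nothing. The others arrive at rate $\lambda_n$ and are uniform on $(0,\lambda_n)$, so by \eqref{inverse} their amplitudes $q_n(v_k)$ are independent with tail $U_n/\lambda_n$, that is, with law $F_{J_n}$. For $n=\infty$, the process $L_\infty$ inherits stationary independent increments from the Poisson points and satisfies \eqref{laplace}. By \eqref{sol}, $Y:=X_\infty\geq0$ is the solution of \eqref{OU}.

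\medskip\noindent
\emph{Step 2: no jump falls short.} For $x>0$, the functions $h_j(y)=1\wedge j(y-x)^+$ are admissible in \eqref{weak} and increase to the indicator of $(x,\infty)$. Therefore
\[
\liminf_{n\to\infty}U_n(x)\geq\sup_j\lim_{n\to\infty}\int h_j\,d\nu_n=\sup_j\int h_j\,d\nu=U_\infty(x).
\]
By \eqref{inverse}, whenever $q_\infty(v)>x>0$, we thus have $q_n(v)>x$ for all large $n$. Hence
\begin{equation}\label{min}
q_n(v)\wedge q_\infty(v)\to q_\infty(v)\qquad\text{for every }v>0.
\end{equation}

\medskip\noindent
\emph{Step 3: there is no excess.} Fix $T>0$ and let
\[
M_n=\sum_{t_k\leq T}q_n(v_k)\wedge q_\infty(v_k)\leq L_n(T).
\]
By \eqref{min} and dominated convergence for series, $M_n\to L_\infty(T)$ almost surely, so $\E[e^{-M_n}]\to\E[e^{-L_\infty(T)}]$. By \eqref{laplacen} and \eqref{weak} with $h(x)=1-e^{-x}$, the sequence $\E[e^{-L_n(T)}]$ has the same limit. Thus
\[
\E\big|e^{-M_n}-e^{-L_n(T)}\big|=\E[e^{-M_n}]-\E[e^{-L_n(T)}]\to0.
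\]
It follows that $e^{-L_n(T)}\to e^{-L_\infty(T)}>0$ in probability, and hence that $L_n(T)\to L_\infty(T)$ in probability. Since $|a-b|=a+b-2(a\wedge b)$,
\[
D_n:=\sum_{t_k\leq T}|q_n(v_k)-q_\infty(v_k)|=L_n(T)+L_\infty(T)-2M_n\to0\quad\text{in probability}.
\]
The exponential factors in \eqref{coupling} are at most one, so for all $t\leq T$,
\[
|L_n(t)-L_\infty(t)|\leq D_n,\qquad |X_n(t)-Y(t)|\leq|x_{0n}-y_0|+D_n.
\]
This proves \eqref{unif}.

Finally, by \eqref{unif}, every subsequence has a further subsequence along which $(L_n,X_n)\to(L_\infty,Y)$ almost surely, locally uniformly and hence in the Skorokhod topology. Weak convergence follows by bounded convergence.\qed

\subsection{Proof of Corollary \ref{nongauss}}\label{proofcor}
Choose $x>0$ with $U_\infty(x)>0$, and let $K$ be the number of Poisson points in $(0,t]\times(0,U_\infty(x))$. By \eqref{inverse} and \eqref{coupling}, $Y(t)\geq xe^{-\alpha t}K$. Since $K$ is Poisson with positive mean, $Y(t)$ is nonnegative and not constant, so it cannot be Gaussian.\qed

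\end{document}
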